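# Sharp Limits on Heavy Tails in Mixing Elliptical Vector Autoregressive Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Qiu et al. (2015) introduced elliptical vector autoregressive (VAR) processes to model heavy tails, and obtained Gaussian rates for a robust transition matrix estimator under coordinatewise $\phi$-mixing. We determine how heavy the tails can be under these assumptions. If one coordinate of a $d$-dimensional elliptical VAR has $\phi$-mixing coefficient below one at lag $m+1\ge2$, then its tail at $x$ is at most
$$\exp\Big\{-(c-o(1))\frac{(\log x)^{1+1/m}}{(\log\log x)^{1/m}}\Big\},\qquad c=\frac{m}{m+1}(2md^{m-1})^{1/m}.$$
In particular, all moments are finite. For every $d$ and $m$, the constant $c$ is the best possible over the model. We also show that, unless the log-radius concentrates, the first $T$ mixing coefficients sum to order at least $\min(T,\sqrt d)$. This order is attained for log-normal scale mixtures. As an application, assume polynomially summable mixing, bounded quantile scales, and that $\log d$ is at most a small power of $T$. Then the estimator based on ordinary sample autocovariances already achieves the rates proved for the robust one.

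## 1. Introduction

Financial and macroeconomic series are often high dimensional, serially dependent and heavy-tailed at once. To handle such data, Qiu et al. (2015) studied stationary processes
$$X_{t+1}=\mathbf AX_t+E_{t+1}\in\mathbb R^d$$
in which $(X_t,E_{t+1})$ is elliptically distributed. They proposed a quantile-based version of the Dantzig-type estimator of Han & Liu (2013). With nuisance parameters bounded, the leading term of their entrywise error bound is
$$\sqrt{\frac{(1+\Theta(T))\log d}{T}}.\tag{1.1}$$
Here $\Theta(T)$ is a sum of $\phi$-mixing coefficients of single coordinates and of their pairwise sums and differences. No moment condition is imposed, and bounded $\Theta(T)$ gives the Gaussian rate.

The reach of this result depends on how small $\Theta(T)$ can be. The model prescribes only the law of two consecutive observations, so many processes share the same parameters. We ask for the least dependent among them.

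Earlier work treats particular dynamics. A stationary Gaussian sequence is $\phi$-mixing only if it is finitely dependent (Ibragimov & Linnik, 1971). For autoregressions with independent innovations, $\phi$-mixing is tied to boundedness (Athreya & Pantula, 1986). Regularly varying elliptical laws are tail dependent (Hult & Lindskog, 2002), which suggests an obstruction, although Student copula Markov chains are geometrically ergodic (Chen et al., 2009). Han & Wu (2019) showed that the $\beta$-mixing coefficients of a Gaussian VAR can deteriorate with the dimension even when its $\alpha$-mixing coefficients do not.

A second line of work speeds up a Markov chain by lifting it, which preserves the law of consecutive pairs (Chen et al., 1999; Diaconis et al., 2000; Apers et al., 2017; Ramanan & Smith, 2018). Our constructions use this idea. Those papers bound the mixing time of the whole chain on a finite or compact space. Here the space is unbounded, and the lower bounds must hold for a single coordinate.

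In this paper, we establish two limits that hold for every elliptical VAR, and we construct processes that attain them. The first is a tail frontier, with its exact constant. It excludes every Student distribution and lies in the family of tails $\exp\{-(\log x)^\beta\}$. The second concerns the dimension. If the log-radius has truncated variance $v$, then a bounded function of any one coordinate has its variance inflated, over horizons up to $T$, by a factor of order at least $\min(vT,v^{3/2}\sqrt d)$. This limit also applies to $\alpha$-mixing, which underlies later work on robust VAR estimation (Wang & Tsay, 2023).

As an application, we show that the mixing condition used to make (1.1) parametric makes robustification unnecessary for that rate, provided the quantile scales are bounded and $\log d$ is at most a small power of $T$.

## 2. Background

This section fixes notation and collects the standard facts that we use.

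### 2.1. Notation

We write $|x|$ for the Euclidean norm. For a matrix, $\|\cdot\|_2$, $\|\cdot\|_{\max}$ and $\|\cdot\|_\infty$ are the spectral norm, the largest absolute entry and the largest absolute row sum. The law of $Y$ is $\mathcal L(Y)$, and inequalities between measures are setwise. Constants $c,C>0$ may change from line to line. The quantile scale $\sigma^{\rm Q}(Y)$ is the first quartile of $|Y-\tilde Y|$, where $\tilde Y$ is an independent copy of $Y$.

### 2.2. Elliptical Distribution

A centered elliptical vector in $\mathbb R^n$ with scatter $\boldsymbol\Gamma$ has the form $\xi\boldsymbol\Gamma^{1/2}U$, where $U$ is uniform on the unit sphere and $\xi>0$ is independent of $U$ (Fang et al., 1990). If $\mathbf O$ has $k<n$ orthonormal rows, then $|\mathbf OU|^2\sim\mathrm{Beta}(k/2,(n-k)/2)$. Hence, for $0<y\le1$,
$$\mathbb P(|\mathbf OU|\le y)\asymp y^k,\qquad \mathbb P(1-|\mathbf OU|^2\le y)\asymp y^{(n-k)/2},\tag{2.1}$$
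with constants depending only on $n$.

### 2.3. Mixing Coefficients

For a stationary process $\{Y_t\}$, let
$$\phi_Y(n)=\sup|\mathbb P(B'\mid B)-\mathbb P(B')|,\qquad\alpha_Y(n)=\sup|\mathbb P(B\cap B')-\mathbb P(B)\mathbb P(B')|.$$
The suprema are over $B\in\sigma(Y_t:t\le0)$ of positive probability and $B'\in\sigma(Y_t:t\ge n)$.

We use three facts (Ibragimov & Linnik, 1971; Bradley, 2005). First, $\phi_Y(n)$ is the essential supremum of the total variation distance between the law of $\{Y_t\}_{t\ge n}$ and its conditional law given $\{Y_t\}_{t\le0}$. Second, adjoining an independent i.i.d. sequence does not increase it. Third, if $f$ and $f'$ are measurable for the two $\sigma$-fields and $1/p+1/p'=1$, then
$$|\mathrm{Cov}(f,f')|\le2\phi_Y(n)^{1/p}\|f\|_{L^p}\|f'\|_{L^{p'}}.\tag{2.2}$$

Following Qiu et al. (2015), let $\Phi(n)$ be the largest $\phi$-mixing coefficient at lag $n$ among the scalar processes
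$$X_{tj},\qquad X_{tj}\pm X_{tk}\ \ (j\ne k),\qquad X_{tj}\pm X_{t+1,k},\tag{2.3}$$
and let $\Theta(T)=\sum_{n=1}^T\Phi(n)$. For $n\ge2$ we have $\Phi(n)\le\phi_X(n-1)$.

## 3. Model

We work with the model in Definition 3.1 of Qiu et al. (2015).

**Definition 3.1.** *A stationary process $\{X_t\}_{t\in\mathbb Z}$ in $\mathbb R^d$ is an elliptical VAR with transition matrix $\mathbf A$ if $(X_t,X_{t+1}-\mathbf AX_t)$ is absolutely continuous and centered elliptical, with positive definite scatter $\mathrm{diag}(\boldsymbol\Sigma,\boldsymbol\Psi)$.*

Equivalently, the *pair law* $\mathcal L(X_0,X_1)$ is absolutely continuous and centered elliptical. Thus each coordinate is itself a one-dimensional elliptical VAR. Stationarity forces $\boldsymbol\Sigma=\mathbf A\boldsymbol\Sigma\mathbf A^\top+\boldsymbol\Psi$, so we may define
$$\rho=\|\boldsymbol\Sigma^{-1/2}\mathbf A\boldsymbol\Sigma^{1/2}\|_2<1,\qquad N=\Big\lceil\frac1{1-\rho}\Big\rceil,\qquad\boldsymbol\Gamma=\begin{pmatrix}\boldsymbol\Sigma&\boldsymbol\Sigma\mathbf A^\top\\\mathbf A\boldsymbol\Sigma&\boldsymbol\Sigma\end{pmatrix}.$$
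After a change of variables that makes $\boldsymbol\Sigma=\mathbf I$,
$$(X_t,X_{t+1})\overset{\rm d}=\xi\,(\mathbf O_0U,\mathbf O_1U).\tag{3.1}$$
Here $U$ is uniform on the unit sphere of $\mathbb R^{2d}$, and both $\mathbf O_0=(\mathbf I,\mathbf 0)$ and $\mathbf O_1=(\mathbf A,\boldsymbol\Psi^{1/2})$ have orthonormal rows.

Our examples are Gaussian scale mixtures. Let $\gamma=\mathcal N(0,\boldsymbol\Gamma)$. For a density $g$ on $\mathbb R$, let $\mu_g$ be the law of $e^S\zeta$, where $S\sim g$ and $\zeta\sim\gamma$ are independent.

**Remark 3.2.** Proposition 3.5 of Qiu et al. (2015) asserts that the entire sample is jointly elliptical. This does not follow from the definition. An infinite, nondegenerate, jointly elliptical sequence is one random multiple of a Gaussian sequence (Schoenberg, 1938), so it is ergodic only if it is Gaussian. The processes built below satisfy Definition 3.1 and are ergodic and non-Gaussian. Our lower bounds use only the definition. They therefore cover both the jointly elliptical process and the Markov chain in Remark 3.2 of that paper.

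## 4. Method

To build a rapidly mixing process with a given pair law, it suffices to find one short random path that forgets its starting point and overuses no transition. The next lemma adapts the passage from flows to lifts in Chen et al. (1999).

**Lemma 4.1.** *Let $\mu$ be a law on $\mathbb R^d\times\mathbb R^d$ with both marginals equal to $\pi$. Let $n\ge2$ and $K\ge1$. Suppose that $Y_0\sim\pi$, that $Y_n$ is independent of $Y_0$, and that*
$$\mathcal L(Y_j,Y_{j+1})\le K\mu,\qquad0\le j<n.\tag{4.1}$$
*Then there is a stationary process $\{X_t\}$ with pair law $\mu$ and the following properties.*

1. *For all $l\ge1$, $\phi_X(l)\le\{1-1/(128K)\}^{\lfloor l/(3n)\rfloor}$.*
2. *Suppose also that $Y_n$ is independent of $(Y_0,\dots,Y_{n-1})$. If $\mathbf P$ is a matrix such that $\mathcal L(\mathbf PY_{n-1},Y_n\mid Y_0)$ almost surely dominates a fixed nonzero measure, then $\phi_{\mathbf PX}(n-1)<1$.*

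**Remark 4.2.** For $\mu=\mu_g$ we check (4.1) as follows. Write $(Y_j,Y_{j+1})=e^{\tilde S}\tilde\zeta$. Suppose that, conditionally on variables that determine $\tilde S$ and a number $\Xi$, the law of $\tilde\zeta$ is at most $e^\Xi\gamma$. We call $\tilde S$ the *base* and $\Xi$ the *cost* of the step. Integrating shows that (4.1) holds if
$$\mathbb E\big[e^\Xi\,1(\tilde S\in ds)\big]\le Kg(s)\,ds.\tag{4.2}$$

## 5. Theoretical Properties

This section presents the two limits and the matching constructions. Proofs are given in the supplementary material at the end of the paper.

We begin with the tails. For integers $m\ge1$ and $1\le k\le d$, put $\kappa=(kd^{m-1})^{1/m}$. Let $\nu_m(u)=(2mu/\log u)^{1/m}$ for $u\ge e$, and $\nu_m(u)=\nu_m(e)$ for $u<e$. Define
$$h_m(u)=\int_0^u\nu_m(s)\,ds\ \sim\ \frac{m}{m+1}(2m)^{1/m}\frac{u^{1+1/m}}{(\log u)^{1/m}}\qquad(u\to\infty).$$

**Theorem 5.1.** *Let $\{X_t\}$ be an elliptical VAR in $\mathbb R^d$, and let $Y_t=\mathbf PX_t$ with $\mathbf P\boldsymbol\Sigma\mathbf P^\top=\mathbf I_k$. Suppose that, for some $q,\delta>0$,*
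$$\phi_Y(m+1)+\mathbb P(|Y_0|>q)\le1-\delta.\tag{5.1}$$
*Then for each $\eta\in(0,1)$ there is a constant $C$, depending only on $(d,m,\delta,\eta)$, such that*
$$\mathbb P(|Y_0|>qe^u)\le C\exp\{-(1-\eta)\kappa h_m(u)\}\qquad\text{for all }u\ge0.$$

The proof shows that an elliptical pair law limits how quickly any process can come down from a large value. Condition (5.1) holds for some $q$ and $\delta$ whenever $\phi_Y(m+1)<1$. Since $h_m(u)/u\to\infty$, we obtain the following.

**Corollary 5.2.** *If a coordinate of an elliptical VAR has an infinite moment of some positive order, then $\Phi(n)=1$ for every $n$, and $\Theta(T)=T$.*

The next theorem shows that Theorem 5.1 is sharp.

**Theorem 5.3.** *Fix $d,k,m$, a matrix $\boldsymbol\Gamma$ as in Section 3, and a finite nonempty family $\mathcal P$ of matrices with $\mathbf P\boldsymbol\Sigma\mathbf P^\top=\mathbf I_k$. Let $g=e^{-H}$ be a density on $[0,\infty)$, where $H$ is continuously differentiable and*
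$$\liminf_{s\to\infty}H'(s)/\nu_m(s)>\kappa.$$
*Then there is an elliptical VAR with pair law $\mu_g$ such that $\phi_X$ decays exponentially and $\phi_{\mathbf PX}(m+N)<1$ for every $\mathbf P\in\mathcal P$.*

**Remark 5.4.** Take $\mathbf A=\mathbf 0$, so that $N=1$, and let $H=(1+\eta)\kappa h_m+\text{const}$. Then
$$\mathbb P(|\mathbf PX_0|>e^u)\ge c\,\mathbb P(S>u)\ge\exp\{-(1+\eta+o(1))\kappa h_m(u)\}.$$
Thus $\kappa$ cannot be increased in Theorem 5.1, for any $d$, $k$ and $m$. The exact constant is $d^{1-1/m}$ for coordinatewise mixing and $d$ for mixing of the whole vector.

We now turn to the dimension. Define the log-radius and its truncated variance by
$$W_t=\log|\boldsymbol\Sigma^{-1/2}X_t|,\qquad v=\inf_a\mathbb E\min\{(W_0-a)^2,1\}.$$
A Gaussian law has $v\asymp1/d$. For $\mu_g$, conditioning on $\zeta$ gives
$$v\ge\inf_a\mathbb E\min\{(S-a)^2,1\},\tag{5.2}$$
and the right side is positive and does not depend on $d$.

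Fix any coordinate $j$. Let $f_t=1$ if $|X_{tj}|$ exceeds its median and $f_t=-1$ otherwise, and put
$$\tau(T)=\max_{n\le T}\frac1n\mathrm{Var}\Big(\sum_{t=1}^nf_t\Big).$$
If $\alpha(l)$ is the $\alpha$-mixing coefficient of that coordinate, then $|\mathrm{Cov}(f_0,f_l)|\le\min\{2\Phi(l),4\alpha(l)\}$. Hence
$$\tau(T)\le1+4\Theta(T),\qquad\tau(T)\le1+8\sum_{l=1}^T\alpha(l).\tag{5.3}$$

**Theorem 5.5.** *There is a universal $c>0$ such that every elliptical VAR with $d\ge3$ satisfies, for all $T\ge1$,*
$$\tau(T)\ge c\min\{vT,\ v^{3/2}\sqrt d\}.$$

**Theorem 5.6.** *Let $d\ge3$ and $\sigma\ge d^{-1/2}$, and let $g$ be the $\mathcal N(0,\sigma^2)$ density.*

1. *For every $\boldsymbol\Gamma$ as in Section 3, there is an elliptical VAR with pair law $\mu_g$ such that*
$$\phi_X(l)\le C\exp\{-cl/(\sigma\sqrt d)\},\qquad\Theta(T)\le C\sigma\sqrt d.$$
*The constants depend only on $N$.*
2. *If $\mathbf A=\mathbf 0$ and $\sigma\le1$, then $v\asymp\sigma^2$, and the process can be chosen so that, for all $T$ and with universal constants,*
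$$\tau(T)\asymp1+\min\{vT,\ v^{3/2}\sqrt d\}.$$

**Remark 5.7.** If $v$ stays bounded away from zero, then (1.1) can tend to zero only when $T\gg\sqrt d\log d$. By (5.3), replacing $\phi$-mixing with $\alpha$-mixing in the definition of $\Theta$ would not remove this requirement.

## 6. Moment-Based Estimation

As an application, we revisit the estimator of Han & Liu (2013). Let
$$\hat{\mathbf S}=\frac1T\sum_{t=1}^TX_tX_t^\top,\qquad\hat{\mathbf S}_1=\frac1{T-1}\sum_{t=1}^{T-1}X_tX_{t+1}^\top.$$
Let $\hat{\mathbf A}$ minimize $\sum_{jk}|\mathbf M_{jk}|$ subject to $\|\hat{\mathbf S}\mathbf M^\top-\hat{\mathbf S}_1\|_{\max}\le\lambda$. Write $\mathbf R^{\rm Q}$ for the multiple of $\boldsymbol\Sigma$ with diagonal entries $\sigma^{\rm Q}(X_{0j})^2$.

**Theorem 6.1.** *Let $\{X_t\}$ be an elliptical VAR with $d\ge2$. Suppose that, for some $\varepsilon\in(0,1]$ and $C_0>0$,*
$$\Phi(n)\le C_0n^{-1-\varepsilon}\ \text{ for all }n,\qquad\max_j\sigma^{\rm Q}(X_{0j})\le C_0,\qquad\log d\le T^{\varepsilon/25}.$$
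*Suppose also that $\|\mathbf A\|_\infty\le M$ and $\max_j\sum_k|\mathbf A_{jk}|^\alpha\le s$ for some $\alpha\in[0,1)$. Then there is $C=C(C_0,\varepsilon)$ such that, for $\lambda=C(1+M)\sqrt{\log d/T}$, with probability at least $1-d^{-2}-C/T$,*
$$\|\hat{\mathbf A}-\mathbf A\|_{\max}\le r:=6\|(\mathbf R^{\rm Q})^{-1}\|_\infty\lambda,\qquad\|\hat{\mathbf A}-\mathbf A\|_\infty\le4sr^{1-\alpha}.$$

These are the rates that Qiu et al. (2015, Remark 5.4) obtain for the quantile-based estimator under their condition (5.7), which is the mixing assumption above with constant one. No moments are assumed, because Theorem 5.1 supplies them uniformly in $d$.

## 7. Examples

We illustrate the results on three families of pair laws.

**Student laws.** For any degrees of freedom and any $\mathbf A$, Corollary 5.2 gives $\Theta(T)=T$. So (1.1) does not tend to zero for any stationary process with such a pair law. This includes the $t_3$ law used in the simulations of Qiu et al. (2015).

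**Log-Weibull scales.** Let $g(s)\propto\exp(-s^\beta)$ on $[0,\infty)$. A $\phi$-mixing process with pair law $\mu_g$ exists if and only if $\beta>1$. If $\mathbf A=\mathbf 0$ and $1<\beta<2$, the first lag at which a coordinate can have coefficient below one is exactly $1+\lceil1/(\beta-1)\rceil$.

**Log-normal scales.** Let $g$ be the $\mathcal N(0,\sigma^2)$ density, with $\sigma$ fixed and $\rho$ bounded away from one. For large $d$, the infimum of $1+\Theta(T)$ over all processes with pair law $\mu_g$ has order $\min(T,\sqrt d)$. For $T\ge\sqrt d$, the smallest possible value of (1.1) therefore has order $d^{1/4}\sqrt{\log d/T}$.

## 8. Conclusion

We have determined how far the combination of ellipticity and mixing extends beyond the Gaussian model. (i) In every dimension, $\phi$-mixing imposes a log-Weibull tail bound whose constant is exact. (ii) In high dimensions, a fixed spread of the log-radius forces dependence of order $\sqrt d$, and this order is attained. (iii) Under the conditions of Theorem 6.1, sample autocovariances achieve the rates proved for quantile-based estimation.

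Our lower bounds concern the dependence that enters those guarantees. They do not say that $\mathbf A$ is hard to estimate from heavy-tailed data, and they do not address contamination. They show that a theory for Student-type elliptical VARs with $T\ll\sqrt d$ cannot rest on small sums of $\phi$- or $\alpha$-mixing coefficients of the observed coordinates.

## Supplementary Material

### A. Proof of Lemma 4.1

Put $\epsilon=1/(2Kn)$ and $\lambda_j=\mathcal L(Y_j)$. By (4.1),
$$\mu_0:=\mu-\epsilon\sum_{j=0}^{n-1}\mathcal L(Y_j,Y_{j+1})\ge\mu/2,\qquad\pi_0:=\pi-\epsilon\sum_{j=1}^{n-1}\lambda_j\ge\pi/2.$$
The marginals of $\mu_0$ are $\pi_0-\epsilon\pi$ and $\pi_0-\epsilon\lambda_n$.

**The chain.** Define a Markov chain with *free* states $x\in\mathbb R^d$ and *busy* states $(y_0,\dots,y_j)$, $1\le j<n$.

- From a free state $x$, the chain *launches* with probability $\epsilon\,(d\pi/d\pi_0)(x)\in[\epsilon,2\epsilon]$. It then moves to $(x,y_1)$ with $y_1\sim\mathcal L(Y_1\mid Y_0=x)$.
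- If it does not launch, it moves to a free state drawn from $\mu_0(\cdot\mid x)$.
- From a busy state, it appends $y_{j+1}$ drawn from the conditional law of $Y_{j+1}$ given the path so far. When $j+1=n$, it moves to the free state $y_n$.

Call the kernel $\mathsf P$. Let $\Pi$ equal $\pi_0$ on free states and $\epsilon\mathcal L(Y_0,\dots,Y_j)$ on busy states. This is a probability measure. It is invariant, because launches occur with measure $\epsilon\pi$ and the mass entering free states is $(\pi_0-\epsilon\lambda_n)+\epsilon\lambda_n$.

Let $X_t$ be the last entry of the state of the stationary chain. Its pair law is $\mu_0+\epsilon\sum_j\mathcal L(Y_j,Y_{j+1})=\mu$. The statements below hold for $\Pi$-almost every initial state $z$.

**Part 1.** Let $\mathsf Q$ be the sub-Markov kernel of moves from free states without a launch. Note that $(1-2\epsilon)^n\ge1/4$. From $z$, the chain becomes free within $n-1$ steps. So for each $t\in\{n,\dots,2n-1\}$, it launches at time $t$ with probability at least $\epsilon(1-2\epsilon)^{2n}\ge\epsilon/16$.

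Given this launch, the state at time $t+n$ has law $\lambda_n$, because $Y_n$ is independent of $Y_0$. Decomposing by the last launch before time $3n$ gives
$$\mathsf P^{3n}(z,\cdot)\ge\frac\epsilon{16}\sum_{t=n}^{2n-1}\lambda_n\mathsf Q^{2n-t}.$$
The right side does not depend on $z$ and has mass at least $n\epsilon/64=1/(128K)$. Every $3n$ steps therefore contract the total variation distance to $\Pi$ by the factor $1-1/(128K)$. The Markov property gives the claim.

**Part 2.** It suffices to show that the law of ($\mathbf PX_{n-1}$, state at time $n$) given $z$ shares a fixed positive mass with its stationary law. Let $\lambda^*$ be the measure in the hypothesis.

If $z$ is free, both laws dominate $\epsilon\lambda^*$, through a launch at time $0$. If $z=(y_0,\dots,y_j)$ is busy, the state at time $n-1$ has law $\lambda_n\mathsf P^{j-1}$. Since $\Pi\ge\epsilon\lambda_n$, invariance gives $\Pi\ge\epsilon\lambda_n\mathsf P^{j-1}$, so the shared mass is at least $\epsilon$. ∎

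### B. Proof of Theorem 5.1

By a change of variables and rescaling $\xi$, assume $\boldsymbol\Sigma=\mathbf I$ and $q=1$. With $\xi$ as in (3.1), let $G(u)=\mathbb P(\xi>e^u)$, which is continuous. Let $H=(1-\eta)\kappa h_m$. Call $u$ a *record* if $G(u)>0$ and $u$ maximizes $Ge^H$ on $[0,u]$.

We show that there is no record beyond some $u_0=u_0(d,m,\delta,\eta)$. A positive maximum of $Ge^H$ on any interval $[0,u_1]$ is attained at a record. It follows that $Ge^H\le e^{H(u_0)}$ on $[0,\infty)$, which proves the theorem since $|Y_0|\le\xi$.

Suppose that $u$ is a large record, and put $\nu=H'(u)\ge1$. Since $H'$ is nondecreasing,
$$G(u-D)\le G(u)e^{\nu D},\qquad0\le D\le u.\tag{B.1}$$
For a constant $L\ge1$ chosen below, define
$$D_1=\tfrac12\log\nu+2L,\qquad D_{j+1}=(1+\nu/d)D_j+\log\nu+L\quad(1\le j<m).$$
As $u\to\infty$, we have $\log\nu\sim(\log u)/m$ and $D_m\sim\frac12(\nu/d)^{m-1}\log\nu$. Hence
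$$\nu D_m\sim(1-\eta)^mku,\qquad D_m=o(u).\tag{B.2}$$
Consider the events
$$B_0=\{|Y_0|>e^{u-1/\nu}\},\quad B_j=\{|X_j|>e^{u-D_j}\}\ \ (1\le j\le m),\quad B_{m+1}=\{|Y_{m+1}|>1\}.$$
Put $p=(2d-k)/2$. Below, $c$ and $C$ depend only on $d$. By (2.1),
$$\mathbb P(B_0)\ge G(u)\,\mathbb P(|\mathbf{PO}_0U|>e^{-1/\nu})\ge cG(u)\nu^{-p}.\tag{B.3}$$

**The first step.** We claim that $\mathbb P(B_0\setminus B_1)\le Ce^{-L}\mathbb P(B_0)$. If $k=d$, then $p=d/2$ and
$$\mathbb P(B_0\setminus B_1)\le G(u-1/\nu)\,\mathbb P(|\mathbf O_1U|\le e^{1/\nu-D_1})\le CG(u)\nu^{-d/2}e^{-L},$$
so the claim follows from (B.3).

If $k<d$, the row space of $\mathbf O_1$ contains a unit vector orthogonal to the rows of $\mathbf{PO}_0$. Therefore
$$|X_1|\ge\xi\sqrt{1-|\mathbf{PO}_0U|^2}\;|V|.$$
Here $V$ is a coordinate of a uniform unit vector in $\mathbb R^{2d-k}$, independent of $(\xi,\mathbf{PO}_0U)$. On $B_0\setminus B_1$, either $|V|\le e^{1-L}$ or $1-|\mathbf{PO}_0U|^2\le e^{-2L}/\nu$. The first case contributes at most $Ce^{-L}\mathbb P(B_0)$, by independence. The second contributes at most $CG(u-1/\nu)(e^{-2L}/\nu)^p$. By (B.1) and (B.3), the claim follows.

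**The intermediate steps.** For $1\le j<m$, stationarity, (2.1) and (B.1) give
$$\mathbb P(B_j\setminus B_{j+1})\le G(u-D_j)\,\mathbb P(|\mathbf O_1U|\le e^{D_j-D_{j+1}})\le CG(u)\nu^{-d}e^{-dL}\le Ce^{-L}\mathbb P(B_0).$$

**The last step.** In the same way,
$$\mathbb P(B_m\setminus B_{m+1})\le G(u-D_m)\,\mathbb P(|\mathbf{PO}_1U|\le e^{D_m-u})\le CG(u)e^{\nu D_m-k(u-D_m)}.$$
By (B.2) and (B.3), this is $o(1)\mathbb P(B_0)$, uniformly over processes.

Adding the bounds gives $\mathbb P(B_{m+1}^c\mid B_0)\le Cme^{-L}+o(1)$. Choose $L$, and then $u_0$, so that this is less than $\delta$ for $u\ge u_0$. Then
$$\phi_Y(m+1)+\mathbb P(|Y_0|>1)\ge\mathbb P(B_{m+1}\mid B_0)>1-\delta,$$
which contradicts (5.1). ∎

### C. Proof of Theorem 5.3

Assume $\boldsymbol\Sigma=\mathbf I$. We first record two Gaussian processes.

**Lemma C.1.** *There is a stationary Gaussian process with pair law $\gamma$ in which $Z_0$ and $Z_N$ are independent. There is also one with pair law $\gamma$ whose paths have period $N+1$.*

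*Proof.* If $\mathbf A=\mathbf 0$, take the first process to be i.i.d. Otherwise let $r=1-1/N\ge\rho$, and set
$$\mathbf C(h)=(1-h/N)_+(\mathbf A/r)^h,\qquad\mathbf C(-h)=\mathbf C(h)^\top,\qquad h\ge0.$$
The scalar factor is the autocovariance of a normalized moving sum. The matrix factor is that of a VAR with transition matrix $\mathbf A/r$ and innovation covariance $\mathbf I-\mathbf{AA}^\top/r^2$. Multiplying independent copies of these processes shows that $\mathbf C$ is an autocovariance. It satisfies $\mathbf C(0)=\mathbf I$, $\mathbf C(1)=\mathbf A$ and $\mathbf C(N)=\mathbf 0$.

For the second process, use the autocovariance $\sum_{i\in\mathbb Z}\mathbf C(h+i(N+1))$. It is positive semidefinite, because its discrete Fourier transform samples the spectral density of $\mathbf C$. It agrees with $\mathbf C$ at lags $0$ and $1$. ∎

In the rest of this section, constants may depend on all the fixed data of the theorem.

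**The path.** Let $w(s)=\kappa\nu_m(s)$. Choose $\eta\in(0,1)$ with $H'\ge(1+\eta)w$ for large $s$, and put $\theta=\eta k/(2d)$. Define the following functions of $s$:
$$\Delta_1=\tfrac12\log w,\qquad\Delta_j=\frac{ks}{w}\Big(\frac dw\Big)^{m-j}\ \ (2\le j\le m),\qquad\Delta_{m+1}=\theta s.$$
As $s\to\infty$, the definition of $w$ gives
$$d\Delta_{j+1}\sim w\Delta_j\ \ (j<m),\qquad ks\sim w\Delta_m.\tag{C.1}$$
Also $\Delta_j=o(s)$ and $\Delta_j'\to0$ for $j\le m$. Fix $s_0$ large enough for the estimates below. In particular, for $s>s_0$ we have $0<\Delta_1\le\dots\le\Delta_{m+1}\le s/2$, and each map $s\mapsto s-\Delta_j(s)$ has derivative at least $1/2$.

Take $Z_0,\dots,Z_N$ from the first process of Lemma C.1, conditioned on $|Z_N|\le1$. Then $Z_0$ is still standard normal, and each consecutive pair has law at most $C\gamma$. Let $V_1=Z_N$, and let $V_2,\dots,V_{m+2}$ be fresh independent copies of $V_1$. Independently, draw $S\sim g$ and a uniform element $\mathbf P_*$ of $\mathcal P$.

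Given $S=s$, put $\mathbf M_1=e^s\mathbf I$ and $\mathbf M_{m+2}=\mathbf I$. If $s\le s_0$, let all other $\mathbf M_j$ equal $\mathbf I$. If $s>s_0$, let
$$\mathbf M_j=e^{s-\Delta_j}\mathbf I\ \ (2\le j\le m),\qquad\mathbf M_{m+1}=\mathbf P_*^\top\mathbf P_*+e^{(1-\theta)s}(\mathbf I-\mathbf P_*^\top\mathbf P_*).$$
Define a path of length $n=N+m+1$ by
$$Y_t=e^SZ_t\ \ (0\le t\le N),\qquad Y_{N+j-1}=\mathbf M_jV_j\ \ (2\le j\le m+2).$$

**Verification of (4.1).** The first $N$ steps have base $S$ and bounded cost.

The pair $(V_j,V_{j+1})$ has a bounded density on a bounded set. So for any positive definite $\mathbf M$, the law of $\mathbf M(V_j,V_{j+1})$ is at most
$$\exp\{C+C\|\mathbf M\|_2^2-\log\det\mathbf M\}\,\gamma.$$
Consider the step $(\mathbf M_jV_j,\mathbf M_{j+1}V_{j+1})$ given $S=s$ and $\mathbf P_*$. For $s\le s_0$ use the base $s$, and the cost is bounded. For $s>s_0$ use the base $s-\Delta_j$, so that $\mathbf M=e^{\Delta_j-s}\,\mathrm{diag}(\mathbf M_j,\mathbf M_{j+1})$. Then $\|\mathbf M\|_2^2$ equals $w$ for $j=1$ and is at most $1$ otherwise. Moreover,
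$$-\log\det\mathbf M\le\begin{cases}d\Delta_{j+1},&j<m,\\(1+\eta/2)ks,&j=m,\\2ds,&j=m+1.\end{cases}$$

For $j\le m$, (C.1) shows that the cost is at most $(1+\eta/2+o(1))w\Delta_j$. On the other hand,
$$H(s)-H(s-\Delta_j)\ge(1+\eta-o(1))w\Delta_j.$$
For $j=m+1$, the cost is $O(s)$, while $\{H(s)-H(s-\theta s)\}/s\to\infty$. In all cases $e^\Xi g(s)\le g(s-\Delta_j(s))$ for $s>s_0$. A change of variables now gives (4.2).

**Conclusion.** The endpoint $Y_n=V_{m+2}$ is independent of the rest of the path. On $\{\mathbf P_*=\mathbf P\}$ we have $\mathbf PY_{n-1}=\mathbf PV_{m+1}$. Hence
$$\mathcal L(\mathbf PY_{n-1},Y_n\mid Y_0)\ge|\mathcal P|^{-1}\mathcal L(\mathbf PV_{m+1},V_{m+2}).$$
Both parts of Lemma 4.1 apply, and $n-1=m+N$. ∎

### D. Proof of Theorem 5.5

Write $X_{tj}=\boldsymbol\Sigma_{jj}^{1/2}e^{W_t}V_t$, where $V_t$ is a coordinate of a uniform unit vector in $\mathbb R^d$, independent of $W_t$. The variable $\log(\sqrt d|V_t|)$ has density
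$$c_d\,e^\ell(1-e^{2\ell}/d)^{(d-3)/2}\quad\text{on }\{e^{2\ell}<d\},\qquad c_d\to\sqrt{2/\pi}.$$
These densities are bounded uniformly in $d\ge3$. They converge locally uniformly to a positive density, and each is positive and continuous at its median. So they are also uniformly bounded below on an interval of fixed length centered at the median.

Let $F(w)=\mathbb E(f_t\mid W_t=w)$. It follows that $F$ is nondecreasing and $C$-Lipschitz, and that $|F(w)|\ge c\min(|w-a|,1)$ for some $a$. Therefore
$$\omega:=\mathbb EF(W_0)^2=\mathbb E[f_tF(W_t)]\ge cv.$$

By (3.1), $W_{t+1}-W_t$ has the law of $\log|\mathbf O_1U|-\log|\mathbf O_0U|$, in which $\xi$ cancels. With $B\sim\mathrm{Beta}(d/2,d/2)$ and $\psi'$ the trigamma function,
$$\mathbb E(W_{t+1}-W_t)^2\le\mathrm{Var}(\log B)=\psi'(d/2)-\psi'(d)\le4/d.$$

Put $\tau=\tau(T)\ge1$ and let $n\le T$. Summation by parts and the Cauchy–Schwarz inequality give
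$$\begin{aligned}n\omega&=\mathbb E\Big[F(W_1)\sum_{t=1}^nf_t\Big]+\sum_{i=1}^{n-1}\mathbb E\Big[\{F(W_{i+1})-F(W_i)\}\sum_{t=i+1}^nf_t\Big]\\&\le\sqrt{\omega n\tau}+Cn\sqrt{n\tau/d}.\end{aligned}$$
Thus $\omega\le\tau/n+2C\sqrt{n\tau/d}$. Taking $n=\min\{T,\lceil(\tau d)^{1/3}\rceil\}$ yields
$$v\le C\{\tau/T+(\tau^2/d)^{1/3}\}.$$
One of the two terms in braces is at least $v/(2C)$, which proves the theorem. ∎

### E. Proof of Theorem 5.6

Assume $\boldsymbol\Sigma=\mathbf I$. Constants depend only on $N$, and the eigenvalues of $\boldsymbol\Gamma$ lie in $[1/N,2]$. Put $\chi(x)=\min(x^2,|x|)$.

**The cost of rescaling.** For $z=(z_1,z_2)\in\mathbb R^{2d}$, let $Q(z)=z^\top\boldsymbol\Gamma^{-1}z$ and $Q_i(z)=z_i^\top(\boldsymbol\Gamma^{-1}z)_i$. Under $\gamma$, each $Q_i$ has mean $d$ and variance at most $Cd$. So for large $C$, the set
$$\mathcal T=\{z:\ |Q_1(z)-d|+|Q_2(z)-d|\le C\sqrt d,\ \ |z|^2\le Cd\}$$
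satisfies $\gamma(\mathcal T)\ge1-1/(2N+2)$.

Let $a,b\le1$, and put $\bar a=e^a-1$ and $\bar b=e^b-1$. Consider the image of $\gamma$ restricted to $\mathcal T$ under $z\mapsto(e^az_1,e^bz_2)$. At the image of $z\in\mathcal T$, its log-density with respect to $\gamma$ is
$$-d(a+b)+\bar aQ_1(z)+\bar bQ_2(z)+\tfrac12Q(\bar az_1,\bar bz_2).$$
For $a\le1$ we have $\bar a-a\le C\chi(a)$, $\bar a^2\le C\chi(a)$ and $\sqrt d|\bar a|\le1+d\bar a^2$. So for some $C_1\ge1$, this log-density is at most
$$C+C_1d\{\chi(a)+\chi(b)\}.\tag{E.1}$$

**The Gaussian part of the path.** Take $Z_0,\dots,Z_N$ from the first process of Lemma C.1. Continue from $Z_N$ with the periodic process, conditionally independently of the earlier values. Then $\{Z_t\}_{t\ge N}$ is independent of $Z_0$ and contains at most $N+1$ distinct consecutive pairs.

Condition on all these pairs lying in $\mathcal T$, an event of probability at least $1/2$. Afterwards, $Z_0$ is still standard normal and independent of $\{Z_t\}_{t\ge N}$. Every consecutive pair has law at most $2\gamma$.

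**The scales.** Put $D=\sigma^2d\ge1$, $c_1=1/(4C_1)$, $L=12C_1$ and $J=\lceil L\sqrt D\rceil$. Draw $S\sim g$ and $S'$ uniform on $[-\sigma,\sigma]$, independently of each other and of $Z$. With $x=S/D$ and $r_i=(i/J)^2$, set
$$S_0=S-c_1\,\mathrm{sign}(x)\min(|x|,1),\qquad S_i=(1-r_i)S_0+r_iS'\quad(1\le i\le J).$$
Let $\ell_0=S$, $\ell_i=\min(S_{i-1},S_i)$ for $1\le i\le J$, and $\ell_{J+1}=S'$. Define
$$Y_t=e^SZ_t\ \ (0\le t\le N),\qquad Y_{N+i}=e^{\ell_i}Z_{N+i}\ \ (1\le i\le J+1).$$
This path has length $n=N+J+1\le C\sigma\sqrt d$, and its endpoints are independent.

The first $N$ steps satisfy (4.1) with $K=2$. For the step $(Y_{N+i},Y_{N+i+1})$, $0\le i\le J$, use the base $S_i$. Its cost $\Xi_i$ is bounded by (E.1), with $a=\ell_i-S_i\le1$ and $b=\ell_{i+1}-S_i\le0$.

**The step $i=0$.** Here $\chi(a)\le c_1^2\chi(x)$. Also $|b|\le|x|/L^2+\sigma/J^2$, so $d\chi(b)\le4d\chi(x)/L^2+4$. Hence
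$$\Xi_0\le C+\tfrac12c_1d\chi(x).$$
On the other hand,
$$\frac{S^2-S_0^2}{2\sigma^2}\ge\frac{c_1|S|\min(|x|,1)}{2\sigma^2}=\tfrac12c_1d\chi(x).$$
Thus $e^{\Xi_0}g(S)\le Cg(S_0)$. The map $S\mapsto S_0$ has slope at least $1/2$, so (4.2) holds with $K\le C$. Since $|S_0|\le|S|$, the density of $S_0$ is also at most $2g$.

**The steps $i\ge1$.** Write $r=r_i$. Then $|a|,|b|\le3\sqrt r(|S_0|+\sigma)/J$, and so
$$\Xi_i\le C+\frac{36C_1}{L^2}\,r\Big(\frac{S_0^2}{\sigma^2}+1\Big)\le C+\frac{rS_0^2}{4\sigma^2}.$$
If $s=(1-r)y+ry'$ with $|y'|\le\sigma$, convexity gives $s^2\le(1-r)y^2+\sigma^2$. Therefore
$$g(y)e^{ry^2/(4\sigma^2)}\le e^{1/2}g(s)e^{-ry^2/(4\sigma^2)}.$$
It remains to bound the density of the image of $e^{-ry^2/(4\sigma^2)}\,dy\,dy'/(2\sigma)$, on $\mathbb R\times[-\sigma,\sigma]$, under $(y,y')\mapsto s$. If $r\le1/2$, substituting $s$ for $y$ bounds it by $2$. If $r>1/2$, substituting $s$ for $y'$ bounds it by $\sigma^{-1}\int e^{-y^2/(8\sigma^2)}dy=\sqrt{8\pi}$. So (4.2) again holds with $K\le C$.

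Lemma 4.1 now proves Part 1.

**Part 2.** We have $v\ge c\sigma^2$ by (5.2). Also
$$v\le\mathrm{Var}(W_0)=\sigma^2+\psi'(d/2)/4\le2\sigma^2.$$
When $\mathbf A=\mathbf 0$, the two directions under $\mu_g$ are independent and uniform given the two norms. We may therefore keep the norms of the process from Part 1 and replace its directions by an independent i.i.d. uniform sequence. This preserves the pair law and the bound on $\phi_X$.

For the new process, with $F$ as in Section D and $l\ge1$, inequality (2.2) gives
$$|\mathrm{Cov}(f_0,f_l)|=|\mathrm{Cov}(F(W_0),F(W_l))|\le C\sigma^2e^{-cl/(\sigma\sqrt d)}.$$
Hence $\tau(T)\le1+C\sigma^2\min(T,\sigma\sqrt d)$. The reverse bound follows from Theorem 5.5 and $\tau(T)\ge1$. ∎

### F. Proof of Theorem 6.1

Constants depend only on $(C_0,\varepsilon)$, and we may assume that $T$ is large. Put $a=\varepsilon/20$.

**Moments.** Since $d\ge2$, each $X_{0j}$ is symmetric and unimodal. Hence
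$$\mathbb P(|X_{0j}|\le C_0)\ge\mathbb P(|X_{0j}-\tilde X_{0j}|\le C_0)\ge1/4.$$
Choose $m$ with $C_0(m+1)^{-1-\varepsilon}\le1/8$. Apply Theorem 5.1 to the one-dimensional elliptical VAR $\{X_{tj}\}$, with $q=C_0$ and $\delta=1/8$. This gives $\mathbb E|X_{0j}|^p\le C_p$ for every $p$, uniformly in $j$ and $d$.

Let $R_t=e^{W_t}\max_j(\boldsymbol\Sigma_{jj}/d)^{1/2}$. Then $|X_{tj}|\le R_t\sqrt d|V_{tj}|$, with equality for the maximizing $j$. Here $V_{tj}$ is a coordinate of a uniform unit vector, independent of $R_t$. Since $\mathbb E(\sqrt d|V_{tj}|)^p\ge1$ for $p\ge2$, we get $\mathbb ER_t^p\le C_p$. Also $\mathbb P(\sqrt d|V_{tj}|>y)\le2e^{-y^2/2}$. For large $p$, it follows that
$$\mathbb P\Big(\max_{t\le T,\,j\le d}|X_{tj}|>T^a\Big)\le C_pT^{1-ap/2}+2dTe^{-T^a/2}\le C/T.\tag{F.1}$$

**Concentration.** By polarization, it suffices to control the averages of $Y_t^2$ for the at most $5d^2$ processes $Y$ in (2.3). Put $B=4T^{2a}$. Outside the event in (F.1), truncating $Y_t^2$ at $B$ changes none of these averages. By the moment bounds, it changes their means by at most $C/T$.

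Split the time indices into consecutive blocks of length $b=\lceil T^{1/2-3a}\rceil$, the last one possibly shorter. Note that $b^\varepsilon\ge T^{7a}$. Let $U_i$ be the centered sum of $\min(Y_t^2,B)$ over block $i$. Then $|U_i|\le bB$. Inequality (2.2) with $p=1+\varepsilon/2$ gives $\mathbb EU_i^2\le Cb$.

Let $\mathcal F_i$ be generated by $Y$ up to the end of block $i$. Then
$$|\mathbb E(U_i\mid\mathcal F_{i-2})|\le2bB\Phi(b)\le CT^{-5a},\qquad\mathbb E(U_i^2\mid\mathcal F_{i-2})\le Cb+b^2B^2\Phi(b)\le Cb.$$
The conditional means sum to at most $C\sqrt T$ in absolute value. After subtracting them, the odd blocks and the even blocks each form a martingale difference sequence.

A martingale with increments bounded by $R$ and predictable variance at most $V$ exceeds $y$ in absolute value with probability at most $2\exp\{-y^2/(2V+2Ry)\}$ (Freedman, 1975). Here $V\le CT$, $R=2bB$ and $R\sqrt{\log d}\le C\sqrt T$. Put $\mathbf S=\mathbb EX_0X_0^\top$, so that $\mathbb EX_0X_1^\top=\mathbf{SA}^\top$. A union bound gives, with probability at least $1-d^{-2}-C/T$,
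$$\max\big\{\|\hat{\mathbf S}-\mathbf S\|_{\max},\ \|\hat{\mathbf S}_1-\mathbf{SA}^\top\|_{\max}\big\}\le C\sqrt{\log d/T}=\frac{\lambda}{1+M}.$$

**The estimator.** The rest is the deterministic argument of Han & Liu (2013). On this event $\mathbf A$ is feasible. The program separates by rows, so each row of $\hat{\mathbf A}$ has $\ell_1$ norm at most that of the same row of $\mathbf A$. It follows that $\|\mathbf S(\hat{\mathbf A}-\mathbf A)^\top\|_{\max}\le2\lambda$.

The matrix $\mathbf S$ is a multiple of $\mathbf R^{\rm Q}$. The multiple is at least $3/8$, since
$$2\mathbb EX_{0j}^2=\mathbb E(X_{0j}-\tilde X_{0j})^2\ge\tfrac34\sigma^{\rm Q}(X_{0j})^2.$$
Thus $\|\hat{\mathbf A}-\mathbf A\|_{\max}\le r$. Finally, for row $j$ let $I=\{k:|\mathbf A_{jk}|>r\}$. The comparison of $\ell_1$ norms gives
$$\sum_k|\hat{\mathbf A}_{jk}-\mathbf A_{jk}|\le2r|I|+2\sum_{k\notin I}|\mathbf A_{jk}|\le4sr^{1-\alpha}.\qquad∎$$
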